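\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\tv}[1]{\llbracket #1\rrbracket}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\eps}{\varepsilon}
\newcommand{\src}{\mathrm{src}}
\newcommand{\snk}{\mathrm{snk}}
\newcommand{\GAP}{\mathrm{TE\_GAP}}
\newcommand{\TEST}{\mathrm{GLITCH\_TEST}}

\begin{document}
\title{Limits of Approximate Glitch Verification in Classifiers and Decision Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Approximate Glitch Verification}
\institute{}
\maketitle

\begin{abstract}
A glitch is a triple of inputs, differing in one feature, on which the output of a model rises and then falls, or falls and then rises. Chandra et al.\ proved that finding a glitch in a decision tree ensemble is NP-complete. For monotonicity, such hardness disappears if the verifier need only reject models that are $\eps$-far from the specification, meaning that every repair changes an $\eps$ fraction of the outputs. We show that this relaxation does not make glitch verification tractable, even for uniformly distributed inputs with $m$ features. We construct polynomial-size ensembles of depth 6 that have glitches on only a $2^{-\Omega(m)}$ fraction of the axis-parallel lines, but whose predictions are $m^{-O(1)}$-far from glitch-free. For every fixed $\gamma>0$, it is NP-hard to distinguish glitch-free ensembles of depth 7 from those whose predictions are $m^{-\gamma}$-far. For black-box classifiers the query complexity is $(1/\eps)^{\Theta(m)}$ whenever $m$ is large and $\eps\le m^{-C}$, where $C$ is an absolute constant. The lower bound covers adaptive testers with two-sided error. For real-valued scores, where any change of value counts, NP-hardness and an $\exp(m^{\Omega(1)})$ query lower bound hold already for $\eps=1/2000$.
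\end{abstract}

\section{Introduction}

Trained models are commonly audited against specifications such as robustness and monotonicity, whose violations are witnessed by two inputs. Chandra et al.~\cite{glitches} introduced a specification with three-point witnesses. A model has a \emph{glitch} if its output moves in one direction and then back while a single feature increases. They defined glitches for arbitrary black-box models and proved that detecting them in tree ensembles is NP-complete, even at depth 4. They also built an exact verifier based on mixed-integer programming.

It is natural to try to improve on this by giving up exactness. A glitch might occupy a negligible part of the input space, and then one would expect to remove it with a negligible change to the model. An approximate verifier may ignore such glitches. It must accept glitch-free models, and it must reject only those that are \emph{$\eps$-far} from glitch-free, meaning that every glitch-free model disagrees with them on at least an $\eps$ fraction of the inputs. For monotonicity and Lipschitz continuity this relaxation works very well. On a grid with $m$ features and $k$ values per feature, $O(m\log k/\eps)$ evaluations of the model suffice~\cite{CS13}.

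We show that glitches behave differently. Throughout, inputs are uniformly distributed, and glitch-free means having no glitch of any magnitude. A repair may be any glitch-free function, of any size or form.

We make four contributions. \textit{First}, we construct polynomial-size ensembles of depth 6 in which only a $2^{-\Omega(m)}$ fraction of the axis-parallel lines contain a glitch, while every repair changes an $m^{-O(1)}$ fraction of the predictions (Thm.~\ref{thm:rare}). \textit{Second}, we prove that approximate verification is NP-hard at depth 7, for $\eps=m^{-\gamma}$ and every fixed $\gamma>0$ (Thm.~\ref{thm:np}). \textit{Third}, we determine the black-box complexity for classifiers, up to the constant in the exponent. For large $m$ and $\eps\le m^{-C}$, with $C$ an absolute constant, $(1/\eps)^{\Theta(m)}$ queries are necessary and sufficient (Thms.~\ref{thm:lower} and~\ref{thm:upper}). In this range, adaptivity and two-sided error gain at most a constant factor in the exponent over inspecting a whole random grid. \textit{Fourth}, for real-valued scores in Hamming distance, we obtain versions of the three negative results at the constant distance $1/2000$, with $m^{\Omega(1)}$ in place of $m$ in the exponents (Thm.~\ref{thm:const}).

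\subsection*{Related Work}

Exact verification of tree ensembles is NP-hard for robustness~\cite{KTJ16}, sensitivity~\cite{ATGA25} and glitches~\cite{glitches}. These results put the three specifications on an equal footing, and they do not address how far a rejected model is from the specification. We know of no earlier bounds for the approximate glitch problem.

Our relaxation is that of property testing~\cite{GGR98}. Monotonicity is testable because a classifier that is $\eps$-far from monotone violates monotonicity on an $\Omega(\eps/m)$ fraction of the lines in some direction~\cite{DGLRRS99}. Unateness, where each feature may be increasing or decreasing, is also testable with $O(m\log k/\eps)$ adaptive queries~\cite{BCPRS17}. Glitch-freeness differs from unateness only in that each line chooses its own direction.

Exponential lower bounds are known for other shape constraints. They hold for 2-monotonicity against non-adaptive one-sided testers~\cite{GKW}, for $(1,3,2)$-freeness against one-sided testers~\cite{CNPV25}, and for convexity against non-adaptive testers~\cite{BBB20}. In these three problems a violation need not lie on an axis-parallel line. The work closest in spirit concerns submodularity of real-valued functions on $\{0,1\}^m$. Seshadhri and Vondr\'ak~\cite{SV14} showed that one local violation can force many changes, and Palit and Yoshida~\cite{PY26} recently proved a $2^{\Omega(\sqrt m)}$ lower bound for adaptive two-sided testers. Their arguments rely on linear inequalities between values. A glitch constrains only the order of values, and our strongest bound is for two-valued functions.

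We use several known tools. Making a predicate monotone by confining it to one level of the grid is the idea behind slice functions~\cite{Ber82}. The reduction from communication complexity follows Blais, Brody and Matulef~\cite{BBM12}. Its combination with error-correcting codes appears in~\cite{Gol13}, and with low-degree extensions in~\cite{AW09}. Evaluating a polynomial along a random line is due to Beaver and Feigenbaum~\cite{BF90}. Our upper bound adapts the random subgrids of~\cite{BCS20,HY22}.

\section{A Motivating Example}

This section is informal and is not used in the proofs. Let $x$ range over a grid with $n$ features, and let $h_j=+1$ if $x_j$ is even and $h_j=-1$ otherwise. Consider values $c_0=+1,c_1,\dots,c_n=-1$, subject to the condition that $c_j$ lies between $c_{j-1}$ and $h_j$. Each condition says that a three-point line has no glitch. The conditions can all be met unless every $x_j$ is even, which happens for a $2^{-n}$ fraction of the inputs. We will lay out such a chain along five additional features.

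The values $c_j$ must also be free of glitches as functions of $x$. To arrange this, we repeat the chain many times in series and let it switch from $+1$ to $-1$ in copy number $\sum_jx_j$. We also replace each $h_j$ by threshold tests on $x_j$.

Now suppose that someone repairs the model. At every all-even $x$, the repair must alter one of the constants or threshold tests that hold the chain together. But the set on which a glitch-free classifier differs from a constant is itself glitch-free. We will see that such a set cannot contain many all-even points without containing a comparable fraction of \emph{all} points. So the repair is expensive, although the glitches are rare.

\section{Formalizing the Distance from Glitch-Freeness}

We write $[a;b]$ for the integers from $a$ to $b$. A \emph{grid} is a finite product of finite totally ordered sets. Our domains are grids and the cube $[0,1)^m$, each with its uniform probability measure $\mu$. Functions on the cube are assumed measurable. A \emph{line} is obtained by fixing all features but one.

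A \emph{score} is a real-valued function, and a \emph{classifier} is a score with values $\pm1$. We let $\tv{\psi}$ be $+1$ if $\psi$ holds and $-1$ otherwise. The prediction of a score $f$ is $\sgn f=\tv{f>0}$. On classifiers, $\wedge$ and $\vee$ denote minimum and maximum.

\begin{definition}[Glitch~\cite{glitches}]
Three points $x^-,x,x^+$, in this order on a line, form a \emph{glitch} of $f$ if $f(x)$ is strictly above both $f(x^-)$ and $f(x^+)$, or strictly below both. A score without glitches is \emph{glitch-free}. A set is glitch-free if its indicator function is.
\end{definition}

Equivalently, $f$ is glitch-free if on each line it is non-decreasing or non-increasing. Chandra et al.\ also assign a magnitude to each glitch. Every glitch of a classifier on the unit cube has magnitude at least 1. For classifiers, therefore, our results apply to any fixed magnitude threshold after rescaling the inputs.

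\begin{definition}[Distance]
A score $f$ is \emph{$\eps$-far} if $\mu(f\ne g)\ge\eps$ for every glitch-free score $g$ on the same domain.
\end{definition}

If $g$ is glitch-free, then so is $\sgn g$. Hence it suffices to compare a classifier with glitch-free classifiers. Also, $f$ is $\eps$-far whenever $\sgn f$ is.

\begin{remark}[Grids, cubes and unused features]\label{rem:cube}
We identify a function on a grid with the step function on $[0,1)^m$ that has equally wide steps along each axis. This preserves glitch-freeness. It also preserves being $\eps$-far. Indeed, given a glitch-free $g$ on the cube, choose one uniformly random offset and sample $g$ at this offset in every cell. The resulting grid function is glitch-free, and its expected distance from $f$ is $\mu(f\ne g)$. Adding unused features preserves both properties as well, by averaging over their values.
\end{remark}

\smallskip\noindent\textbf{Glitch-free sets are thick.}
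Cut the $j$-th axis of a grid into $K_j\ge3$ intervals of equal length. This cuts the grid into \emph{boxes}. An interval is \emph{inner} if it is neither first nor last, and a box is inner if all its sides are. The inner boxes occupy a $1/\kappa$ fraction of the grid, where $\kappa=\prod_jK_j/(K_j-2)$.

\begin{lemma}\label{lem:thick}
Let $B$ be a uniformly random inner box.
\begin{enumerate}
\item[(a)] Every glitch-free set $E$ satisfies $\Pr[B\cap E\ne\emptyset]\le\kappa\,\mu(E)$.
\item[(b)] Every glitch-free classifier is non-constant on $B$ with probability at most $\kappa-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $E$ \emph{outer} if its complement meets every line in an interval, possibly empty. Glitch-free sets are outer, and so are unions of outer sets. Let $\ell_j$ be the interval length on axis $j$. We show by induction on the dimension $M$ that an outer set $E$ meets at most $|E|/(\ell_1\cdots\ell_M)$ inner boxes. This gives (a).

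For $M=1$, the set $E$ is a disjoint union of an initial and a final segment. An initial segment that meets $c$ inner intervals contains the first $c$ intervals, and so has at least $c\ell_1$ points. The same holds for a final segment.

For $M>1$ and an inner interval $I$ of the last axis, let $E_I$ be the projection of $E\cap\{x_M\in I\}$ onto the other axes. It is a union of outer sets. By induction, $E$ meets at most $\sum_I|E_I|/(\ell_1\cdots\ell_{M-1})$ inner boxes. The one-dimensional case, applied to each line in direction $M$, gives $\sum_I|E_I|\le|E|/\ell_M$.

For (b), apply (a) to both classes. The two probabilities sum to at most $\kappa$. They also sum to 1 plus the probability that the classifier is non-constant on $B$.\qed
\end{proof}

If there are $M$ axes and all $K_j$ equal some $K\ge4M$, then $(1-2/K)^M\ge1-2M/K$ gives
\begin{equation}\label{eq:kappa}
\kappa\le1+4M/K\le2.
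\end{equation}

\section{Approximate Verification of Glitches}

As in~\cite{glitches}, an ensemble is a sum of decision trees whose internal nodes compare one feature with a rational threshold. Its depth is the largest number of comparisons on a root-to-leaf path. Leaf values are rationals written in binary.

\subsection{Problem Statement}

\begin{problem}[$\GAP(\eps)$]\hfill\\
\emph{Input}: an ensemble $\mathcal M$ on $[0,1)^m$, with the promise that either its score is glitch-free or $\sgn\mathcal M$ is $\eps$-far.\\
\emph{Output}: which of the two cases holds.
\end{problem}

\begin{problem}[$\TEST(\eps)$]\hfill\\
\emph{Input}: query access to a classifier $f$ on $[0,1)^m$.\\
\emph{Output}: ``accept'' with probability at least $2/3$ if $f$ is glitch-free, and ``reject'' with probability at least $2/3$ if $f$ is $\eps$-far.
\end{problem}

An algorithm for the second problem is a \emph{tester}. It may be adaptive, and we count only its worst-case number of queries. In the \emph{score version} of either problem, the input is real-valued and it is the score that is $\eps$-far.

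\subsection{Encoding Networks as Models}\label{sec:enc}

All our constructions use integers $M\ge1$, $q\ge2$ and $K\ge4M$, together with
\[
k=qK^2,\qquad X=[0;k-1]^M,\qquad \tau(x)=\textstyle\sum_jx_j,\qquad S=Mk.
\]
Thus $0\le\tau<S$. We cut $X$ into $K^M$ cubes of side $qK$, called \emph{regions}, and each region into $K^M$ boxes of side $q$. Each box contains exactly one point with any given residue vector modulo $q$.

\begin{definition}[Network]
A \emph{network} is a directed graph on $[1;N]$ in which every edge $(i,j)$ has $i<j$. Each node $i$ carries a function $y_i$, and each edge carries a \emph{guard} $h_{ij}$. All of these are glitch-free functions from $X$ to $[-1,1]\setminus\{0\}$. There is a node $\src$ whose function is positive everywhere, and a node $\snk$ whose function is negative everywhere.

An edge $(i,j)$ is \emph{open} at $x$ if $h_{ij}(x)>0$. It is \emph{consistent} at $x$ if $y_j(x)$ lies weakly between $y_i(x)$ and $h_{ij}(x)$.
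\end{definition}

We encode a network using five more features $(a,b,c,d,e)$. They range over the \emph{panel}
\[
P=\bigl([1;N]\cup\{2N\}\bigr)^4\times\{1,2,3\},
\]
whose elements we call \emph{cells}. We call $e$ the \emph{layer}. Put $y_{2N}=+1$. For $x\in X$, let $\St(a,b)$ be $+1$ if $a>b$, be $y_a(x)$ if $a=b$, and be $-1$ if $a<b$. The \emph{encoding} $f\colon X\times P\to[-1,1]$ takes the following values $U,V,W$ on layers $1,2,3$:
\begin{align*}
U&=\begin{cases}+1&\text{if }2N\in\{c,d\},\\ \St(a,b)&\text{otherwise,}\end{cases}
\qquad
V=\begin{cases}+1&\text{if }2N\in\{a,b\},\\ \St(c,d)&\text{otherwise,}\end{cases}\\[2pt]
W&=\begin{cases}
h_{ij}(x)&\text{at }(i,i,j,j),\text{ if $(i,j)$ is an edge},\\
y_j(x)&\text{at }(i,i,j,j),\text{ if $i\ne j$ are nodes and $(i,j)$ is not an edge},\\
\tv{c-d>a-b}&\text{elsewhere.}
\end{cases}
\end{align*}
Thus every cell holds a constant, a guard or a node function. Node $i$ is read at the cell $p_i=(i,i,i,i,1)$.

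The \emph{trusted} cells are $p_\src$, $p_\snk$, and the cells for which the definition prescribes a constant or a guard. Given a classifier $g$, we call $x$ \emph{clean} if $g(x,p)=\sgn f(x,p)$ for every trusted cell $p$.

\begin{lemma}\label{lem:wire}
\begin{enumerate}
\item[(a)] Every glitch of $f$ lies on a line in the layer direction, at a point $x$ where some edge is inconsistent.
\item[(b)] Let $g(x,\cdot)$ be a glitch-free classifier on $P$, and let $x$ be clean. If $(i,j)$ is open at $x$ and $g(x,p_i)=+1$, then $g(x,p_j)=+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lines in the directions of $X$ are monotone, since every cell holds a glitch-free function. The function $\St$ is non-decreasing in its first argument and non-increasing in its second. Along $c$ and $d$, the value $U$ is constant except for a final $+1$, and the same holds for $V$ along $a$ and $b$. So layers 1 and 2 have no glitch.

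In layer 3, the quantity $(c-d)-(a-b)$ is strictly monotone along each of the four directions. The value $W$ is $+1$ where this quantity is positive and $-1$ where it is negative. So layer 3 has no glitch either.

It remains to check when $V$ lies between $U$ and $W$. This is automatic if $V=U$, if $V=W$, or if $\{U,W\}=\{-1,+1\}$.
\begin{itemize}
\item If $2N$ occurs in both $(a,b)$ and $(c,d)$, then $U=V=+1$.
\item If $2N$ occurs only in $(a,b)$, then $V=+1$. Either $a=2N$ and $U=+1$, or $a-b\le-N<c-d$ and $W=+1$.
\item If $2N$ occurs only in $(c,d)$, then $U=+1$. Either $c=2N$ and $V=+1$, or $c-d\le-N<a-b$ and $V=W=-1$.
\item If $2N$ does not occur and $c-d>a-b$, then $W=+1$. Either $c>d$ and $V=+1$, or $a<b$ and $U=-1$.
\item If $2N$ does not occur, $c-d\le a-b$, and these two differences are not both zero, then $W=-1$. Either $c<d$ and $V=-1$, or $a>b$ and $U=+1$.
\end{itemize}
The remaining positions are $(i,i,j,j)$ for nodes $i,j$. If $i=j$, then $U=V$. If $i\ne j$ and $(i,j)$ is not an edge, then $V=W$. If $(i,j)$ is an edge, the three values are $y_i(x),y_j(x),h_{ij}(x)$, and the condition is exactly consistency.

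(b) The value $+1$ of $g(x,\cdot)$ spreads from $p_i$ through the cells
\[
(i,i,j,i,1),\quad(i,i,j,j,1),\quad(i,i,j,j,2),\quad(j,i,j,j,2),\quad(j,j,j,j,2).
\]
Each of them lies between the previous cell and a trusted cell of sign $+1$. In order, these trusted cells are
\[
(i,i,2N,i,1),\ (i,i,j,2N,1),\ (i,i,j,j,3),\ (2N,i,j,j,2),\ (j,2N,j,j,2).
\]
Finally, $(j,j,j,j,3)$ is trusted and holds $-1$. So $g(x,p_j)=-1$ would create a glitch in the layer direction.\qed
\end{proof}

The next lemma says that a cheap repair leaves most points clean, even within an exponentially small residue class.

\begin{lemma}\label{lem:clean}
Let $R$ be a region, and let $g$ be a glitch-free classifier on $R\times P$ that differs from $\sgn f$ on a $\delta$ fraction of this set. Let $r$ be a random vector in $\mathbb Z_q^M$. Suppose that each guard depends only on a set $J$ of features such that $|J|\le1$ or $r_J$ is uniform on $\mathbb Z_q^J$. Choose an inner box $B$ of $R$ uniformly and independently of $r$, and let $x$ be its point with residue $r$. Then
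\[
\Pr[x\text{ is not clean}]\le2q|P|\delta.
\]
\end{lemma}

\begin{proof}
Fix a trusted cell $p$, and let $E\subseteq R$ be the set where $g(\cdot,p)\ne\sgn f(\cdot,p)$. The sign of $f(\cdot,p)$ depends only on a set $J$ as in the hypothesis, possibly empty. Once the features in $J$ are fixed to $u$, this sign is constant. Hence the slice $E_u$ is a glitch-free set in the remaining features.

Write $\kappa_0=K/(K-2)$. The sides of $B$ outside $J$ are independent of $x_J$, so Lemma~\ref{lem:thick}(a) gives
\[
\Pr[x\in E\mid x_J=u]\le\kappa_0^{M-|J|}\mu(E_u).
\]
In both cases of the hypothesis, $\Pr[x_J=u]\le q\,\kappa_0^{|J|}(qK)^{-|J|}$. Summing over $u$ and using \eqref{eq:kappa}, we get $\Pr[x\in E]\le2q\,\mu(E)$. Over all trusted cells, the measures $\mu(E)$ sum to at most $|P|\delta$.\qed
\end{proof}

Note that a function which is $\eps$-far on $R\times P$ for every region $R$ is also $\eps$-far on $X\times P$.

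\subsection{Complexity Results for Tree Ensembles}

\begin{proposition}\label{prop:csp}
Let $\Phi$ be a conjunction of $L\ge1$ constraints on $n$ variables over $\mathbb Z_q$. Suppose that each constraint involves between 1 and $\Delta$ variables, where $\Delta\le2$. Take $M=n$ and $K=4n$. In time $(nLq)^{O(1)}$ one can build an ensemble of depth at most $\Delta+5$ that computes a network encoding $f$ with the following properties.
\begin{enumerate}
\item[(a)] Every glitch of $f$ lies on a line in the layer direction, at a point $x$ such that $x\bmod q$ satisfies $\Phi$.
\item[(b)] If $\Phi$ is satisfiable, then $\sgn f$ is $(nLq)^{-O(1)}$-far on $R\times P$ for every region $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
\noindent\textbf{The network.}
Let $\nu_l(x)$ be the number of constraints among the first $l$ that $x\bmod q$ violates. Put
\[
Y_{s,l}(x)=(L+1)\bigl(\tau(x)-s\bigr)+\tfrac12-\nu_l(x).
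\]
For each $s\in[0;S-1]$, \emph{round} $s$ has nodes $(s,0),\dots,(s,L)$, and node $(s,l)$ has the \emph{raw value} $Y_{s,l}$. Round $S$ consists of the single node $(S,0)$, with raw value $Y_{S,0}$.

We join $(s,l-1)$ to $(s,l)$ by several paths. There is one path for each assignment $v$ of values in $[0;k-1]$ to the variables of the $l$-th constraint that satisfies this constraint modulo $q$. The path has edges guarded by $\tv{x_j\ge v_j}$ and $\tv{x_j\le v_j}$ for each such variable $j$, followed by a last edge guarded by $+1$. An interior node of the path has raw value $Y_{s,l-1}$ if all earlier guards on the path are positive, and $Y_{s,l-1}-1$ otherwise.

Put $\lambda=1/(2(L+1)(S+1))$. Raw values lie in $\mathbb Z+\frac12$ and have absolute value at most $1/(2\lambda)$. The function of a node in round $s$ is its raw value times $\lambda^{s+1}$. Its absolute value therefore lies in $[\lambda^{s+1}/2,\lambda^s/2]$. Finally, we join $(s,L)$ to $(s+1,0)$ by an edge with the constant guard $\lambda^{s+2}/2$.

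Every node function is increasing. Indeed, a unit step in one feature adds $L+1$ to the first term of the raw value and changes the rest by at most $L$. We take $\src=(0,0)$ and $\snk=(S,0)$, which have the required signs, and number the nodes in topological order. We have $N=(nLq)^{O(1)}$.

\smallskip\noindent\textbf{Property (a).}
Along an edge with a threshold guard, the value is unchanged if the guard is $+1$, and does not increase if the guard is $-1$. Along the last edge of a path the value does not decrease, because $x$ satisfies the constraint whenever it agrees with $v$. So all edges inside a round are consistent.

Consider the edge from $i=(s,L)$ to $j=(s+1,0)$. We have $|y_i|\ge|y_j|\ge h_{ij}>0$, so the edge is consistent whenever $y_i$ and $y_j$ have the same sign. Now $y_j>0$ exactly when $\tau>s$. Also, $y_i>0$ exactly when $\tau>s$, or $\tau=s$ and $\nu_L=0$. The signs thus differ only if $x\bmod q$ satisfies $\Phi$. Lemma~\ref{lem:wire}(a) gives the claim.

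\smallskip\noindent\textbf{Property (b).}
Let $r$ satisfy $\Phi$, and let $g$ be a glitch-free classifier on $R\times P$ at distance $\delta$ from $\sgn f$. At every $x$ with residue $r$, there is a path of open edges from $\src$ to $\snk$. If such an $x$ were clean, Lemma~\ref{lem:wire}(b) would give $g(x,p_\snk)=+1$, contradicting cleanness. Every guard depends on at most one feature, so Lemma~\ref{lem:clean} applies to the fixed vector $r$. It gives $\delta\ge1/(2q|P|)$, and $|P|=3(N+1)^4$.

\smallskip\noindent\textbf{The ensemble.}
Each cell holds a sum of polynomially many functions of at most $\Delta$ features. Hence $f$ is a sum of polynomially many functions of at most $\Delta+5$ features. By inclusion--exclusion, a function of $t$ grid features is a linear combination of products of $t$ threshold indicators, with one product per grid point. Each product is a tree of depth at most $t$. All coefficients have polynomially many bits.\qed
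\end{proof}

\begin{theorem}\label{thm:rare}
For all $n\ge1$ and $q\ge2$, there is an ensemble $\mathcal M$ on $n+5$ features, of depth at most 6 and size $(nq)^{O(1)}$, with two properties. In each direction, at most a $q^{-n}$ fraction of the lines contain a glitch of $\mathcal M$. Yet $\sgn\mathcal M$ is $(nq)^{-O(1)}$-far.
\end{theorem}

\begin{proof}
Apply Prop.~\ref{prop:csp} to the $n$ constraints $x_j\equiv0\pmod q$.\qed
\end{proof}

\begin{theorem}\label{thm:np}
For every fixed $\gamma>0$, the problem $\GAP(m^{-\gamma})$ is NP-hard for ensembles of depth at most 7.
\end{theorem}

\begin{proof}
We reduce from 3-colourability. Given a graph with $n$ vertices and at least one edge, apply Prop.~\ref{prop:csp} with $q=3$ and one constraint $x_i\not\equiv x_j$ per edge. If the graph is not 3-colourable, the score is glitch-free. Otherwise its sign is $n^{-O(1)}$-far. Adding polynomially many unused features makes this distance at least $m^{-\gamma}$ (Remark~\ref{rem:cube}).\qed
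\end{proof}

The same promise problem for monotonicity is solvable in randomized polynomial time. It suffices to run the tester of~\cite{CS13} on the grid given by a common denominator of the thresholds.

\subsection{A Lower Bound for Black-Box Classifiers}

Rare glitches alone do not defeat a tester, which might read off their location from the rest of the model. We therefore hide the location in a polynomial that takes exponentially many queries to search. We use the following result.

\begin{theorem}[\cite{KS92,Raz92}]\label{thm:disj}
Suppose that two players with shared randomness each hold a subset of a $D$-element set. To decide with error at most $1/3$ whether the subsets are disjoint, they must exchange $\Omega(D)$ bits.
\end{theorem}

\begin{proposition}\label{prop:poly}
There is an absolute constant $C_1\ge1$ with the following property. Let $q>2n$ be prime, and put $H=[0;\lfloor(q-1)/n\rfloor-1]$, $M=3n$ and $K=8nq$. There is a panel $P$, and for all $\mathcal A,\mathcal B\subseteq H^n$ a classifier $f$ on $X\times P$, such that the following hold.
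\begin{enumerate}
\item[(a)] If $\mathcal A\cap\mathcal B=\emptyset$, then $f$ is glitch-free.
\item[(b)] Otherwise $f$ is $q^{-C_1}$-far on $R\times P$ for every region $R$.
\item[(c)] Two players holding $\mathcal A$ and $\mathcal B$ can evaluate $f$ at a given point by exchanging $O(q\log q)$ bits.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T_{\mathcal A}$ be the polynomial over $\mathbb F_q$, of degree less than $|H|$ in each of $n$ variables, that agrees on $H^n$ with the indicator of $\mathcal A$. Define $T_{\mathcal B}$ likewise, and put $T=T_{\mathcal A}+T_{\mathcal B}$. Then $T$ takes the value 2 on $H^n$ exactly at the points of $\mathcal A\cap\mathcal B$. Its total degree is at most $n(|H|-1)\le q-2$.

Write $x=(z,t,w)$, with $n$ features in each part, and let a bar denote reduction modulo $q$. Put
\[
\sigma(x)=\sum_j(z_j+t_j),\qquad Q_i(x)=-\sum_{i'=1}^{i}T(\bar z+i'\bar t)\quad\text{for }i\in[0;q-1].
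\]
A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence $Q_{q-1}(x)=T(\bar z)$.

\smallskip\noindent\textbf{Main nodes and rules.}
The main nodes are $\src$ and $\snk$, which carry the constants $+1$ and $-1$, and nodes carrying
\[
y_{s,i,\xi}=\tv{\,\sigma>s\ \text{ or }\ (\sigma=s\text{ and }Q_i=\xi)\,}
\]
for $s\in[0;S-1]$, $i\in[0;q-1]$ and $\xi\in\mathbb F_q$. These functions are non-decreasing in every feature.

A \emph{rule} leads from a main node $y$ to a main node $y'$ under a condition $\psi$. It is \emph{valid} if $y'(x)=+1$ whenever $y(x)=+1$ and $\psi(x)$ holds. For all $s$, all $i\ge1$ and all $\xi,\eta\in\mathbb F_q$, we use these rules:
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\text{(R1)}&\src\to y_{s,0,0}&\text{if }\sigma=s,\\[2pt]
\text{(R2)}&y_{s,i-1,\xi}\to y_{s,i,\xi-\eta}&\text{if }\bar w=\bar z+i\bar t\text{ and }T(\bar w)=\eta,\\[2pt]
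\text{(R3)}&y_{s,q-1,2}\to\snk&\text{if }\sigma=s\text{ and }\bar z\in H^n.
\end{array}
\]
Rules (R1) and (R2) are always valid. Rules (R3) are valid if $\mathcal A\cap\mathcal B=\emptyset$.

\smallskip\noindent\textbf{Checking the conditions.}
A \emph{test} for $\psi$ is an acyclic graph with guarded edges and two vertices, \emph{start} and \emph{accept}. It has an open path from start to accept exactly when $\psi(x)$ holds. We allow as guards the constant $+1$, the thresholds $\tv{x_j\ge v}$ and $\tv{x_j\le v}$, and glitch-free classifiers that depend only on $w$.

Every condition above has a test of size $q^{O(1)}$. Two threshold guards in series check that $x_j=v$. A test can therefore read the features one at a time while storing a partial sum, which checks $\sigma=s$. The conditions $\bar z\in H^n$ and $\bar w=\bar z+i\bar t$ are checked coordinate by coordinate. To check $T(\bar w)=\eta$, write $|w|=\sum_jw_j$. For each $s'\in[0;nk]$, take a two-edge path with the monotone guards
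\[
\tv{\,|w|\le s'\,}\qquad\text{and}\qquad\tv{\,|w|>s'\ \text{ or }\ (|w|=s'\text{ and }T(\bar w)=\eta)\,},
\]
and put these paths in parallel. Conjunctions are checked by tests in series.

\smallskip\noindent\textbf{From rules to edges.}
Fix a rule from $y$ to $y'$ and a test for its condition $\psi$. Replace each edge of the test by an edge with the same guard, followed by an edge guarded by $+1$. Now every edge with a non-constant guard is the only edge entering its head. For a vertex $o$ of the test, let $\psi_o(x)$ say that $o$ is reachable from start along edges open at $x$.

Add $S$ copies of the test to the network, indexed by $s'\in[0;S-1]$. Vertex $o$ of copy $s'$ carries the non-decreasing classifier
\[
y'\vee\Bigl(y\wedge\tv{\,\tau>s'\ \text{ or }\ (\tau=s'\text{ and }\psi_o)\,}\Bigr).
\]
Using edges guarded by $+1$, connect $y$ to the start of copy $0$, the accept vertex of each copy to the start of the next, and the last accept vertex to $y'$. Whenever $\psi(x)$ holds, there is an open path from $y$ to $y'$.

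Suppose that the rule is valid. We check that all new edges are consistent everywhere. Let $(o,o')$ be an edge inside a copy. If it is open, then $\psi_o$ implies $\psi_{o'}$, so the value does not decrease. If it is not open, then $\psi_{o'}$ is false, so the value does not increase. In both cases the edge is consistent.

The start of copy $0$ carries $y'\vee y\ge y$. By validity, the accept vertex of copy $s'$ carries $y'\vee(y\wedge\tv{\tau>s'})$. This equals the value at the next start, and for $s'=S-1$ it equals $y'$. So the connecting edges are consistent too.

We do this for every rule. The resulting graph is acyclic, has $N=q^{O(1)}$ nodes, and does not depend on $\mathcal A$ or $\mathcal B$. Number it in topological order and let $f$ be its encoding. Property (a) follows from Lemma~\ref{lem:wire}(a).

\smallskip\noindent\textbf{Property (b).}
Let $z^*\in\mathcal A\cap\mathcal B$, and let $g$ be a glitch-free classifier on $R\times P$ at distance $\delta$ from $f$. Choose an inner box $B$ of $R$ and a vector $t^*\in\mathbb F_q^n$, uniformly and independently. For $i\in[1;q-1]$, let $x^i$ be the point of $B$ with residue $(z^*,t^*,z^*+it^*)$.

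These points differ only in $w$. They therefore share the values $s=\sigma(x^1)$ and $\xi_i=Q_i(x^1)$. We have $\xi_0=0$ and $\xi_{q-1}=T(z^*)=2$. Let $g_i(x)$ be the value of $g$ at $x$ and at the cell where the node $y_{s,i,\xi_i}$ is read. Consider two events:
\begin{enumerate}
\item[(i)] every $x^i$ is clean;
\item[(ii)] $g_i(x^i)=g_i(x^{i+1})$ for every $i\in[1;q-2]$.
\end{enumerate}

They cannot both occur. If they did, we would have $g(x^1,p_\src)=+1$. By Lemma~\ref{lem:wire}(b), the open path of (R1) at $x^1$ would give $g_0(x^1)=+1$. At each $x^i$, the rule (R2) with $\xi=\xi_{i-1}$ and $\eta=T(z^*+it^*)$ turns $g_{i-1}(x^i)=+1$ into $g_i(x^i)=+1$. Event (ii) carries this value to $x^{i+1}$. Finally, (R3) would give $g(x^{q-1},p_\snk)=+1$, although $x^{q-1}$ is clean.

For $i\ne0$, the vector $z^*+it^*$ is uniform. So Lemma~\ref{lem:clean} applies to each $x^i$, and (i) fails with probability at most $2q^2|P|\delta$.

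For (ii), condition on $t^*$ and on the sides of $B$ in $z$ and $t$. This fixes $z$, $t$, $s$ and all $\xi_i$. Each $g_i$ is now a fixed glitch-free classifier in $w$. By Lemma~\ref{lem:thick}(b) and \eqref{eq:kappa}, it is non-constant on the $w$-part of $B$ with probability at most $4n/K=1/(2q)$. So (ii) fails with probability at most $1/2$.

It follows that $\delta\ge1/(4q^2|P|)$. This is at least $q^{-C_1}$ for a suitable absolute constant $C_1$.

\smallskip\noindent\textbf{Property (c).}
Every node function and guard at $x$ is determined by $x$ and the values of $T$ at the $q$ points $\bar w,\ \bar z+\bar t,\dots,\bar z+(q-1)\bar t$. The first player sends the values of $T_{\mathcal A}$ at these points. The second computes the value of $f$ and sends it back.\qed
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $C$, $m_0$ and $c_0>0$ such that, for all $m\ge m_0$ and $0<\eps\le m^{-C}$, every tester for $\TEST(\eps)$ makes at least $(1/\eps)^{c_0m}$ queries.
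\end{theorem}

\begin{proof}
Let $C=3C_1$ and $n=\lfloor(m-5)/3\rfloor$. By Bertrand's postulate, there is a prime $q$ with $\frac12\eps^{-1/C_1}\le q\le\eps^{-1/C_1}$. Then $q^{-C_1}\ge\eps$ and $q\ge m^3/2$. For large $m$, it follows that $q>2n$ and $|H|\ge\sqrt q$.

Two players can use shared randomness to run the tester on the classifier of Prop.~\ref{prop:poly}, padded to $m$ features. By (a) and (b), this decides whether their sets are disjoint. By (c) and Thm.~\ref{thm:disj}, the tester makes $\Omega\bigl(q^{n/2}/(q\log q)\bigr)$ queries. For large $m$ and a small enough constant $c_0$, this is at least $(1/\eps)^{c_0m}$.\qed
\end{proof}

\subsection{Constant Distance for Real-Valued Scores}

For scores, the distance can be amplified by adding copies of a model at different scales. Each scale forces changes at inputs that the larger scales have not already accounted for.

Given $f$ on $X\times P$, triple the length of each of the five panel axes by repeating its first and last values, so that $P$ becomes the central box. Call the enlarged domain $Y$, and keep the name $f$. This creates no glitch in a glitch-free $f$.

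\begin{lemma}\label{lem:amp}
Suppose that $0<\theta\le|f|\le1$ everywhere, and that $\sgn f$ is $\eps$-far on $R\times P$ for every region $R$. Let $\Gamma=4/\theta$ and $\Lambda=\lfloor1/\eps\rfloor+1$. Then the score
\[
F(u^1,\dots,u^\Lambda)=\sum_{i=1}^{\Lambda}\Gamma^if(u^i)
\]
is $1/2000$-far on $Y^\Lambda$.
\end{lemma}

\begin{proof}
Suppose that $g$ is glitch-free and $\mu(g\ne F)<1/2000$. The sets $D_i=\{|g-F|>3\Gamma^i\}$ satisfy
\[
\{g\ne F\}\supseteq D_0\supseteq D_1\supseteq\dots\supseteq D_\Lambda.
\]
Fix $i\ge1$, and consider the slices obtained by fixing every $u^j$ with $j\ne i$. By Markov's inequality, $D_0$ has measure at most $1/1000$ in at least half of them.

Take such a slice. On it, $F=\beta+\Gamma^if$ for some constant $\beta$. The score $g'=\Gamma^{-i}(g-\beta)$ is glitch-free on $Y$, and within the slice
\[
D_i=\{|g'-f|>3\},\qquad D_{i-1}=\{|g'-f|>3\theta/4\}.
\]
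The sets $E^+=\{g'>2\}$ and $E^-=\{g'<-2\}$ are disjoint and glitch-free. They satisfy $D_i\subseteq E^+\cup E^-\subseteq D_{i-1}$.

Cut each axis of $X$ into $K$ intervals and each panel axis into three. Then $\kappa\le2\cdot3^5=486$, and every inner box has the form $R\times P$. By Lemma~\ref{lem:thick}(a), at most a $486/1000$ fraction of the inner boxes meet $E^+\cup E^-$. The other inner boxes avoid $D_i$, and they occupy at least $1/1000$ of the slice.

In each of them, $\sgn g'\ne\sgn f$ on at least an $\eps$ fraction of the points. At these points $|g'-f|\ge\theta$, so they lie in $D_{i-1}\setminus D_i$. Averaging over the slices gives $\mu(D_{i-1}\setminus D_i)\ge\eps/2000$. Summing over $i$ gives $\mu(D_0)>1/2000$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:const}
Let $\eps=1/2000$.
\begin{enumerate}
\item[(a)] For all large $m$, there is a polynomial-size ensemble of depth at most 6 on $m$ features whose score is $\eps$-far, although in each direction at most an $\exp(-m^{\Omega(1)})$ fraction of the lines contain a glitch.
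\item[(b)] The score version of $\GAP(\eps)$ is NP-hard at depth at most 7.
\item[(c)] The score version of $\TEST(\eps)$ requires $\exp(m^{\Omega(1)})$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
On each line, $F$ is a constant plus a positive multiple of $f$ on a line. So $F$ is glitch-free if $f$ is. If $f$ is an ensemble, then $F$ is an ensemble of the same depth.

For (a) and (b), apply Lemma~\ref{lem:amp} to the ensembles from Prop.~\ref{prop:csp} that were used in Thm.~\ref{thm:rare} (with $q=2$) and in Thm.~\ref{thm:np}. We may take $\theta=\lambda^{S+2}/2$. Then $\Lambda=n^{O(1)}$, and all leaf values have polynomially many bits. In (a), at most a $2^{-n}$ fraction of the lines in any direction contain a glitch.

For (c), apply the lemma to Prop.~\ref{prop:poly}, with $\theta=1$ and a prime $q\in(2n,4n]$, so that $|H|\ge2$. A query to $F$ costs $\Lambda=n^{O(1)}$ evaluations of $f$. By Thm.~\ref{thm:disj}, a tester needs $2^n/n^{O(1)}$ queries.

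In each case $F$ has $n^{O(1)}$ features. For (a) and (c), choose $n=m^{\Omega(1)}$ and pad to exactly $m$ features.\qed
\end{proof}

\subsection{A Matching Testing Algorithm}

Choose $K$ independent uniform values on each axis, and query $f$ on the product grid $G_K$. Reject exactly when $f$ has a glitch on $G_K$. This tester is non-adaptive and never rejects a glitch-free classifier.

\begin{theorem}\label{thm:upper}
For all $m\ge1$ and $0<\eps\le1$, the choice $K=\lceil4m/\eps\rceil+\lceil4/\eps\rceil$ solves $\TEST(\eps)$ with at most $(10m/\eps)^m$ queries.
\end{theorem}

\begin{proof}
Let $f$ be $\eps$-far, and let $\rho_K$ be the probability that $f$ is glitch-free on $G_K$. Obtain $G_{K+1}$ from $G_K$ by adding the coordinates of a fresh uniform point $x$. Let $\pi(x)\in G_K$ be obtained by rounding each coordinate down to a sampled value, or up to the smallest sampled value if there is none below.

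If $f$ is glitch-free on $G_K$, then $f\circ\pi$ is glitch-free on the cube. Conditioned on such a grid, $f(x)\ne f(\pi(x))$ therefore has probability at least $\eps$.

Now condition instead on a grid $G_{K+1}$ on which $f$ is glitch-free. The point $x$ is uniform in this grid. It has a minimal coordinate with probability at most $m/(K+1)$. Otherwise, $\pi(x)$ is reached from $x$ by one downward step in each direction, taken in order. The $j$-th step determines $x$. Moreover, $f$ changes value across at most $(K+1)^{m-1}$ steps in direction $j$, one per line. Hence $f(x)\ne f(\pi(x))$ has probability at most $2m/(K+1)$.

Combining the two bounds gives
\[
\eps\rho_K\le(\rho_K-\rho_{K+1})+\frac{2m}{K+1}\,\rho_{K+1}.
\]
Since $\rho_{K+1}\le\rho_K$, this yields $\rho_{K+1}\le(1-\eps/2)\rho_K$ for all $K\ge4m/\eps$. After $\lceil4/\eps\rceil$ further steps, $\rho_K\le e^{-2}<1/3$.\qed
\end{proof}

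For $m\ge m_0$ and $\eps\le m^{-C}$, Thms.~\ref{thm:lower} and~\ref{thm:upper} together give the query complexity $(1/\eps)^{\Theta(m)}$.

The tester also limits how rare glitches can be. It inspects $mK^{m-1}\le\frac23K^m$ lines, each uniformly distributed in its direction. So an $\eps$-far classifier has glitches on at least an $(\eps/10m)^m$ fraction of the lines in some direction. For $q\ge n$, Thm.~\ref{thm:rare} attains this bound up to the constant in the exponent.

\section{Discussion}

The NP-hardness of glitch verification persists when the verifier may ignore every model that has a cheap repair. For black-box classifiers at polynomially small distances, the cost is exponential without any complexity assumption. This separates glitches from monotonicity and Lipschitz continuity, which motivated their definition. It also shows that a small measured rate of glitches does not certify that a model is close to a glitch-free one.

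Our results have three limitations. First, for classifiers the distance $\eps$ is inverse-polynomial in $m$, and we have not optimized the exponent $C$. Our constant-distance results use real-valued scores with exponentially large weights, and they count every change of value. Whether classifiers can be tested with polynomially many queries at constant $\eps$ remains open. Second, we do not know the least depth at which $\GAP$ is hard. Third, the constructions are worst-case, and they do not show that ensembles trained on real data contain rare glitches that are expensive to repair.

\end{document}
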